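\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\newcommand{\lplf}{\ell_{\mathrm{plf}}}
\newcommand{\Tsub}{T_{\mathrm{sub}}}
\newcommand{\Tplf}{T_{\mathrm{plf}}}
\newcommand{\one}{\mathbf{1}}

\title[Tight iteration bounds in M$^\natural$-convex inverse optimization]
{Tight Iteration Bounds for Projected Subgradient Descent with Nonincreasing
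Step Lengths in M$^\natural$-Convex Inverse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data-driven inverse optimization looks for objective weights under which
observed decisions are optimal. Suppose that the $N$ feasible sets are
M$^\natural$-convex, that the weights range over the probability simplex in
$\mathbb{R}^d$, and that the observations are the unique optima for some weight.
Projected subgradient descent with square-root steps is then known to reproduce
the observations within $O(N^2d^4)$ iterations, up to factors depending on the
step parameter and the Lipschitz constant of the loss. We give matching upper
and lower bounds, in the worst case over instances and over the forward solver's
choice among tied optima. With normalized steps of length $\beta/\sqrt t$ and
$\beta$ fixed, the number of iterations is $\Theta(d^4)$ from every initial
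point, and the upper bound depends neither on $N$ nor on the ranges of the
features. The lower bound already holds for eight partition matroids, where it
also covers unnormalized steps. Square-root steps are not optimal, however. The
step lengths $10^4d^4/t^2$ need only $O(d^3)$ iterations from every initial
point, while every nonincreasing sequence of step lengths needs $\Omega(d^3)$
iterations from a vertex of the simplex.
\end{abstract}

\maketitle

\section{Introduction}

In a data-driven inverse optimization problem (DDIOP), we are given feasible
sets $X^{(1)},\dots,X^{(N)}\subset\mathbb{Z}^d$ and decisions
$a^{(n)}\in X^{(n)}$ that maximize an unknown linear objective. The task is to
find a weight $\theta$ in the probability simplex $\Delta^{d-1}$ that explains
all the decisions. A standard method is projected subgradient descent (PSGD) on
the suboptimality loss $\lsub$ \citep{mohajerin2018,barmann2018}.
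\citet{kitaoka2024} showed that, if the observed decisions are unique optima,
PSGD terminates after $O(\gamma^{-2})$ iterations, where $\gamma$ is a margin of
the instance. The same order suffices to bring the prediction loss of features
(PLF) to zero, which means that the forward solver returns the observed
decisions themselves.

\citet{kitaoka2026a} made this bound explicit for integer programs. Among the
classes treated there, only M-convex and M$^\natural$-convex sets, which include
matroids, receive a bound polynomial in the dimension. For them
$\gamma=\Omega(1/(Nd^2))$. For example, normalized steps of length
$\beta/\sqrt t$, with $\beta$ fixed, need $O(N^2L^2d^4)$ iterations, where $L$
is the Lipschitz constant of $\lsub$.

We ask how far this bound can be improved. An instance with a small margin does
not answer the question, since PSGD may enter a thin cone long before the margin
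bound guarantees it. A lower bound has to control the actual iterates for a
number of steps far larger than the dimension. We find that the factor $N^2L^2$
can be removed, that the exponent $4$ is exact for square-root steps, and that a
different step sequence lowers the exponent to $3$.

\subsection*{Contributions}
Throughout, the weights lie in $\Delta^{d-1}$, the feasible sets are
M$^\natural$-convex, and the observations are unique optima. Like the earlier
guarantees, our upper bounds hold however the forward solver chooses among tied
optima. In the lower bounds this choice is part of the construction.

\begin{itemize}
\item For step lengths $\beta/\sqrt t$, the PLF vanishes within
$O((\beta^2+\beta^{-2})d^4)$ iterations, independently of $N$ and $L$
(Theorem~\ref{thm:upper}(a)).

\item For fixed $\beta$, the order $d^4$ is necessary from every initial point.
Eight partition matroids keep the PLF positive for $\Omega(d^4)$ iterations,
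under both normalized and unnormalized square-root steps
(Theorem~\ref{thm:eight}). With more samples and normalized steps, $\lsub$ stays
positive equally long, unless PSGD starts at the barycenter
(Theorem~\ref{thm:lower}(a)).

\item Tuning $\beta$ to the dimension saves at most a logarithm in the worst
case. From a vertex of the simplex, step lengths $\beta/\sqrt t$ need
$\Omega(d^4/\log d)$ iterations for every $\beta$, and constant step lengths
need $\Omega(d^4)$ (Corollary~\ref{cor:tight}(b)).

\item The step lengths $10^4d^4/t^2$ bring the PLF to zero within $800d^3$
iterations from every initial point. From a vertex, every nonincreasing sequence
of step lengths needs $\Omega(d^3)$ iterations (Theorems~\ref{thm:upper}(c)
and~\ref{thm:lower}(b)).
\end{itemize}

After discussing earlier work in \S\ref{sec:related}, we fix the setting in
\S\ref{sec:setup}, state the results in \S\ref{sec:main}, and compare them with
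the known bounds in \S\ref{sec:table}. The lower bounds are proved in
\S\ref{sec:lower} and the upper bounds in \S\ref{sec:upper}.

\section{Related Work}\label{sec:related}

\paragraph{Guarantees from a margin.}
The closest work is \citet{kitaoka2026a}. We take from it the decomposition
along a test set and the equally spaced comparison weight used in
\S\ref{sec:upper}. Theorem~\ref{thm:upper}(a) and (b) combine these with the
classical distance argument for the perceptron and for normalized subgradient
steps \citep{novikoff1962,goffin1977}. The only additional point is that the
progress of a step is proportional to its $\ell_1$ norm. The cubic bound needs a
further argument, which shows that long steps flatten the iterate.

\paragraph{Online inverse optimization.}
For M-convex sets, \citet{oki2026} obtain $O(d\log d)$ mistakes with a
center-of-gravity method and prove an $\Omega(d)$ lower bound on the regret.
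\citet{kitaoka2026b} bounds the mistakes of online gradient descent by
$O(L^2\gamma^{-2})$ under a uniform margin, and obtains a better dependence on
the margin for second-order methods. The recent results of \citet{cai2026} and
\citet{sakaue2026} concern regret on general action sets. Our lower bounds
concern PSGD on a fixed data set and do not apply to other algorithms.

\paragraph{Lower-bound techniques.}
Choosing the subgradient adversarially is the resisting-oracle idea of
\citet{nemirovsky1983}. The usual constructions for the inverse-square rate
spend one dimension per iteration, so they cannot give a bound of order $d^4$.
Our losses are Lov\'asz extensions of directed cut functions split into
matchings. \citet{nishihara2014} used the cut function of a cycle, split in this
way, to slow down alternating projections. The motion of mass in our towers is
modeled on chip-firing on a path \citep{anderson1989,bjorner1991}. The last step
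of our cubic lower bound uses the slowness of transport along a path, which is
familiar from averaging dynamics \citep[see, e.g.,][]{amir2025}.

\paragraph{Positioning of this paper.}
To our knowledge, no lower bound superlinear in $d$ was known for PSGD on
M$^\natural$-convex inverse problems. The new ingredient is the use of the
projection onto the simplex. It sets small coordinates to zero, so that a gadget
can be used again and again. The same effect, estimated in the other direction,
gives the cubic upper bound.

\section{Problem Setup and Algorithms}\label{sec:setup}

Let $e_1,\dots,e_d$ be the unit vectors and $e_0=0$. We write $\|\cdot\|$ for
the Euclidean norm, $x(S)=\sum_{i\in S}x_i$, and $y_\pm=\max\{\pm y,0\}$. A
nonempty set $X\subset\mathbb{Z}^d$ is \emph{M$^\natural$-convex} if, whenever
$x,y\in X$ and $x_i>y_i$, both $x-e_i+e_j$ and $y+e_i-e_j$ lie in $X$ for some
$j\in\{0\}\cup\{j\mid x_j<y_j\}$. It is \emph{M-convex} if, in addition, its
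points have equal coordinate sums. The bases of a matroid form an M-convex set.

\begin{proposition}[{\citealp[Theorem~6.26]{murota2003}}]\label{prop:test}
Let $X$ be M$^\natural$-convex and $w\in\mathbb{R}^d$. If $x\in X$ does not
maximize $w^\top x$ over $X$, then there are $i,j\in\{0,\dots,d\}$ with
$x+e_i-e_j\in X$ and $w^\top(e_i-e_j)>0$.
\end{proposition}

An \emph{instance} is a data set satisfying the following assumption.

\begin{assumption}\label{ass:main}
We have $d\ge2$, and $X^{(1)},\dots,X^{(N)}\subset\mathbb{Z}^d$ are finite and
M$^\natural$-convex. There is $\theta^*\in\Delta^{d-1}$ such that $a^{(n)}$ is
the unique maximizer of $\theta^{*\top}x$ over $X^{(n)}$ for each $n$.
\end{assumption}

Let $m=\max_n\max_{x,y\in X^{(n)}}\|x-y\|_\infty$. The forward solver is
described by a \emph{selection}, that is, a function
$x^*(\theta,n)\in\argmax_{x\in X^{(n)}}\theta^\top x$. Put
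\begin{gather*}
g(\theta)=\frac1N\sum_{n=1}^N\bigl(x^*(\theta,n)-a^{(n)}\bigr),\qquad
\lsub(\theta)=\theta^\top g(\theta)\ge0,\\
\lplf(\theta)=\frac1N\sum_{n=1}^N\|x^*(\theta,n)-a^{(n)}\|^2 .
\end{gather*}
Taking the inner product with $\theta^*$ shows that $g(\theta)=0$ if and only if
$\lplf(\theta)=0$.

Given $\theta^1\in\Delta^{d-1}$ and positive numbers $\beta_t$, PSGD sets
$\theta^{t+1}=\Proj_{\Delta^{d-1}}(\theta^t+v^t)$, where
\[
v^t=-\beta_t\,g(\theta^t)\quad\text{(\emph{step sizes})}
\qquad\text{or}\qquad
v^t=-\beta_t\,\frac{g(\theta^t)}{\|g(\theta^t)\|}\quad\text{(\emph{step lengths})},
\]
and $v^t=0$ if $g(\theta^t)=0$. For $\beta_t=\beta/\sqrt t$ these are the rules
SRSS and SRSL of \citet{kitaoka2024,kitaoka2026a}. Let $\Tsub$ and $\Tplf$ be
the first $t$ with $\lsub(\theta^t)=0$ and with $\lplf(\theta^t)=0$,
respectively. Then $\Tsub\le\Tplf$.

With $y=\theta^t+v^t$, the projection has the form
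$\theta^{t+1}_i=(y_i-\tau_t)_+$ for a number $\tau_t$. If $\one^\top v^t\ge0$,
then $\tau_t\ge0$. If $\one^\top v^t=0$, comparing the coordinate sums of $y$
and $\theta^{t+1}$ gives
\begin{equation}\label{eq:water}
\sum_{i=1}^d\min\{(y_i)_+,\tau_t\}=\sum_{i=1}^d (y_i)_- .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
For every instance, selection and initial point, the following hold.
\begin{enumerate}
\item[(a)] With step lengths $\beta/\sqrt t$,
$\ \Tplf\le(8\beta^2+64\beta^{-2})d^4+2$.
\item[(b)] With step sizes $\beta/\sqrt t$,
$\ \Tplf\le(8\beta^2m^2+64\beta^{-2}N^2)d^4+2$.
\item[(c)] With step lengths $10^4d^4/t^2$, $\ \Tplf\le800d^3$.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

Let $C=10^{17}$. The lower bounds are asymptotic, and we have not tried to
optimize their constants.

\begin{assumption}\label{ass:steps}
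We have $d\ge5C$, and the sequence $(\beta_t)$ is positive and nonincreasing.
Either $\theta^1$ is a vertex of $\Delta^{d-1}$, or $\beta_1\ge100/\sqrt d$.
\end{assumption}

\begin{theorem}\label{thm:eight}
Under Assumption~\ref{ass:steps}, let $(\beta_t)$ be used either as step sizes
or as step lengths. There are an instance consisting of the bases of $N=8$
partition matroids and a selection such that $\lplf(\theta^t)>0$ for every $t$
with $\beta_t\ge C/d^2$. Up to a permutation of the coordinates, the instance
depends only on $d$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:steps}, let $(\beta_t)$ be used as step lengths, and
let $\theta^1\ne\one/d$.
\begin{enumerate}
\item[(a)] Let $T\ge1$. Suppose that $\beta_T\ge C/d^2$, or that $\theta^1$ is a
vertex and
\begin{equation}\label{eq:energycond}
\beta_T\ge\frac{C}{d^2}\Bigl(\sum_{t=1}^T\beta_t^2\Bigr)^{1/2}.
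\end{equation}
Then there are an instance and a selection with $\Tsub>T$.
\item[(b)] There are an instance and a selection with $\Tsub\ge d^3/(512C^2)$.
\end{enumerate}
For $\theta^1=\one/d$, both statements hold with $\Tplf$ in place of $\Tsub$.
The instances can be taken to consist of partition matroids, with $N$
unrestricted, or of one M-convex set, with $m$ unrestricted.
\end{theorem}

\subsection{Tight orders}

\begin{corollary}\label{cor:tight}
In the worst case over instances and selections, the following hold as
$d\to\infty$.
\begin{enumerate}
\item[(a)] Fix $\beta>0$. For SRSL, $\Tplf=\Theta(d^4)$ from every initial
point, and $\Tsub=\Theta(d^4)$ from every initial point other than $\one/d$. For
SRSS on instances with $N=8$ and $m=1$, $\Tplf=\Theta(d^4)$ from every initial
point.
\item[(b)] From a vertex, SRSL has $\Tsub=\Omega(d^4/\log d)$ uniformly in
$\beta$. For the best constant step length and the worst initial point, $\Tsub$
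and $\Tplf$ are $\Theta(d^4)$.
\item[(c)] For the best nonincreasing sequence of step lengths and the worst
initial point, $\Tsub$ and $\Tplf$ are $\Theta(d^3)$.
\end{enumerate}
In (b) and (c), the steps may depend on $d$ but not on the instance.
\end{corollary}

\begin{proof}
For (a), combine Theorem~\ref{thm:upper} with Theorems~\ref{thm:eight}
and~\ref{thm:lower}(a) at $T=\lfloor\beta^2d^4/C^2\rfloor$. For (b), condition
\eqref{eq:energycond} holds for SRSL when $T(1+\log T)\le d^4/C^2$, and for a
constant length when $T\le d^4/C^2$. The constant length $1/(2d^2)$ gives
$\Tplf\le8d^4+1$ by \eqref{eq:descent} below. Part (c) follows from
Theorems~\ref{thm:upper}(c) and~\ref{thm:lower}(b).
\end{proof}

\begin{remark}
The barycenter must be excluded from the statements about $\Tsub$. By
Lemma~\ref{lem:signs}, $\one^\top g\le0$, so $\lsub(\one/d)=0$ on every
instance.
\end{remark}

\begin{remark}
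For SRSS the dependence on $N$ cannot be removed. Take $d=2$,
$X^{(1)}=\{e_1,e_2\}$, $a^{(1)}=e_2$ and $\theta^1=e_1$, and let the other
feasible sets be singletons. Reaching $\lsub=0$ requires
$\sum_{t<\Tsub}\beta_t/N\ge1/2$, so $\Tsub\ge N^2/(16\beta^2)$.
\end{remark}

\section{Comparison table}\label{sec:table}

Table~\ref{tab:main} compares our results with the bounds obtained by
substituting $\gamma=\Omega(1/(Nd^2))$ into the guarantees of
\citet{kitaoka2024}.

\begin{table}[ht]
\caption{The number $\Tplf$ for M$^\natural$-convex sets on $\Delta^{d-1}$, in
the worst case over instances, selections and initial points. The first four
rows also hold for $\Tsub$.}
\label{tab:main}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Steps & \citet{kitaoka2026a} & This paper\\
\midrule
SRSL, fixed $\beta$ & $O(N^2L^2d^4)$ & $\Theta(d^4)$\\
SRSL, best $\beta$ & $O(N^2L^2d^4)$ & $O(d^4)$ and $\Omega(d^4/\log d)$\\
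Best constant length & --- & $\Theta(d^4)$\\
Best nonincreasing lengths & $O(N^2L^2d^4)$ & $\Theta(d^3)$\\
SRSS, fixed $\beta$ & $O(N^2(1+L^4)d^4)$ & $O((N^2+m^2)d^4)$\\
 & & $\Theta(d^4)$ if $N=8$, $m=1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Iteration lower bounds}\label{sec:lower}

We first outline the construction. Suppose that the steps have size about $u$. A
\emph{tower} is a gadget on $O(k)$ coordinates in which PSGD is made to build a
staircase of height about $ku$, and hence of mass about $k^2u$. The projection
takes this mass from the other coordinates, so older staircases sink back to
zero and their towers can be reused. As the total mass is $1$, only sizes
$k=O(u^{-1/2})$ occur. A constant number of towers of each dyadic size then
keeps PSGD busy indefinitely. This takes $O(u^{-1/2})$ coordinates, which are
available as long as $u\gg d^{-2}$.

\subsection{Networks and flows}

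A \emph{network} is an acyclic digraph on $\{1,\dots,d\}$ with positive integer
arc weights $w_{ij}$. Regard the weights as multiplicities and split the arcs
into $N$ matchings. For each matching, let $X^{(n)}$ consist of the $0/1$
vectors that pick exactly one end of each of its arcs and nothing else. These
are the bases of a partition matroid. Let $a^{(n)}$ pick all the heads. Any
$\theta^*\in\Delta^{d-1}$ that increases strictly along the arcs shows that this
is an instance.

An arc $i\to j$ is \emph{violated} at $\theta$ if $\theta_i>\theta_j$, and
\emph{tied} if $\theta_i=\theta_j$. A \emph{flow} at $\theta$ assigns
$c_{ij}=w_{ij}$ to violated arcs, $c_{ij}\in\{0,w_{ij}\}$ to tied arcs, and
$c_{ij}=0$ to the other arcs. The \emph{minimal flow} is zero on tied arcs.
Choosing a flow at each $\theta$ defines a selection, for which
\[
-Ng(\theta)=D:=\sum_{i\to j}c_{ij}(e_j-e_i).
\]
Thus a step moves mass along the arcs, and $\one^\top v^t=0$. Since the network
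is acyclic, $\lplf(\theta)>0$ exactly when the flow is nonzero. Also,
$\lsub(\theta)>0$ exactly when some arc is violated.

We call $\theta_i$ the \emph{height} of the vertex $i$, and
$W_t=\sum_{t'<t}\tau_{t'}$ the \emph{water level}. In step $t$, the quantity
$\theta_i+W$ changes by at least $v^t_i$, with equality if $\theta_i^{t+1}>0$. A
vertex that receives no flow satisfies
$\theta_i^{t+1}\le(\theta_i^t-\tau_t)_+$.

\subsection{Towers}\label{sec:towers}

A \emph{button} is a vertex with a single incoming arc, of weight $1$. The tail
of this arc is a private vertex with no incoming arcs, called its \emph{well}. A
well of height zero stays at zero. If the button also has height zero, the arc
is tied, and we may \emph{press} the button by putting flow on this arc.

\begin{definition}
A \emph{tower of size $k$} has levels $1,\dots,2k$. Level $i$ has two
\emph{twins} $p_i,p_i'$ and a button $b_i$ with its well. If $i$ is even, it has
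one further vertex $r_i$. Besides the arcs from the wells, the arcs are:
\begin{itemize}
\item the \emph{rail arcs} $p_{i+1}\to p_i$ and $p'_{i+1}\to p'_i$, of weight
$3$;
\item for odd $i$, arcs from $b_i$ to $p_i$ and $p'_i$, of weight $2$;
\item for even $i$, arcs from $b_i$ to $p_i$, $p'_i$ and $r_i$, of weight $1$.
\end{itemize}
It has $9k$ vertices. It is \emph{empty} if all of them have height zero.
\end{definition}

Put $u_t=\beta_t/2$ for step lengths, and $u_t=3\beta_t/8$ for step sizes, which
we use only with $N=8$. We need four flows. When one of them is the entire flow,
it moves the following amount along each of its arcs.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Flow & Amount & Step lengths & Step sizes\\
\midrule
press of a button & $\kappa u_t$ & $\kappa=\sqrt2$ & $\kappa=1/3$\\
\emph{discharge} of $b_i$ along its arcs, $i$ odd & $\lambda_1u_t$
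 & $\lambda_1=\sqrt{2/3}$ & $\lambda_1=2/3$\\
\emph{discharge} of $b_i$ along its arcs, $i$ even & $\lambda_0u_t$
 & $\lambda_0=1/\sqrt3$ & $\lambda_0=1/3$\\
\emph{rail move} on both arcs from level $i+1$ to $i$ & $u_t$ & &\\
\bottomrule
\end{tabular}
\end{center}
In both cases,
\begin{equation}\label{eq:consts}
\begin{gathered}
\tfrac13\le\kappa\le1.42,\qquad
\kappa\le0.9\min\{2\lambda_1,3\lambda_0\},\\
\tfrac13\le\lambda_0\le0.58,\qquad \lambda_1\le0.82,\qquad
0.23\le\lambda_1-\lambda_0\le0.34 .
\end{gathered}
\end{equation}

In this subsection and the next, $B$ is a subnetwork made of disjoint towers and
of \emph{pool buttons}, which are buttons with no outgoing arc in $B$. No arc
enters $B$ from outside. For step lengths, the weights in $B$ may be multiplied
by a common factor. We start at an iterate that vanishes on $B$, and the flow on
$B$ is minimal except for the presses that we specify. Fix $u>0$. The steps
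taken since the start are \emph{regular} if:
\begin{enumerate}
\item[(R1)] the $u_t$ are nonincreasing and lie in $[0.99u,u]$;
\item[(R2)] $v^t=\bar v^t+\xi^t$, where $\bar v^t$ is the step that the flow on
$B$ alone would produce, and $\sum_t\|\xi^t\|_1\le u/1000$.
\end{enumerate}
Lemmas~\ref{lem:tower} and~\ref{lem:block} concern the iterates reached by
regular steps.

A \emph{pour} at level $i$ consists of pressing $b_i$ and then waiting until no
arc of the tower is violated. To \emph{build} a tower of size $k$, we carry out
stages $s=1,\dots,k$. Stage $s$ consists of $2s-1$ pours at level $2s-1$,
followed by one pour at level $2s$. Call $k$ \emph{affordable} at $\theta$ if at
least $1200k$ coordinates of $\theta$ are at least $ku/50$.

\begin{lemma}\label{lem:tower}
Start building an empty tower of size $k$ at an iterate where $k$ is affordable.
Suppose that no other arc of $B$ carries flow during the construction. Then each
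button has height zero when it is to be pressed, and each pour takes at most
$2k$ steps. At the end:
\begin{enumerate}
\item[(a)] every vertex of the tower has height at most $ku$;
\item[(b)] at least $2k$ vertices of the tower have height at least $0.3ku$;
\item[(c)] no arc of the tower is violated again until one of its buttons is
pressed.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that the run has the following pattern. A pour at level $i$ consists of
the press, the discharge of $b_i$, and a possibly empty sequence of rail moves
from level $i$ to $i-1$, then to $i-2$, and so on. The pour \emph{lands} at the
last level that it reaches. The pours of stage $s$ land at levels
$1,2,\dots,2s$, in this order. Call a level \emph{filled} once a pour has landed
there. The twins of filled levels stay positive. Between pours, all buttons and
all vertices of unfilled levels have height zero.

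We prove the claim by induction over the steps. Steps~1 and~2 give estimates
that hold as long as the flows have followed the pattern. Step~3 shows that the
next flow follows it too.

\emph{Step 1 (the water rises by at most $u/100$ per stage).}
Let $y=\theta^t+v^t$. In a press, a discharge, and the first rail move of a
pour, $\bar v^t$ removes at most $1.42u$, $1.74u$ and $2u$ in total from the
tails. In a later rail move, the tails are twins of a filled level that has just
received $u_{t-1}\ge u_t$. By Step~2 at the preceding step,
$\theta^t+\bar v^t\ge0$ in that case. Hence $\sum_i(y_i)_-$ is at most $2.001u$
in each step. Its sum over a stage, which has at most $2k$ pours, is at most
$10.32ku+u/1000$.

Fix $1200k$ coordinates that made $k$ affordable. They lie outside the tower.
Inductively, the water has so far risen by at most $ku/100$, so each of them has
\[
y_i\ge ku/50-ku/100-u/1000\ge0.009u .
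\]
Since $1200\cdot0.009>2.001$, identity \eqref{eq:water} forces $\tau_t<0.009u$.
It then gives $1200k\,\tau_t\le\sum_i(y_i)_-$. Summing over the stage proves the
bound.

\emph{Step 2 (the heights of the filled levels).}
Fix either rail. For a filled level $j$, let $t_j$ be the discharge step that
filled it. Let $R_j$ be its height, not counting any amount just delivered by
the pour in progress. As long as the height stays positive,
\begin{equation}\label{eq:height}
R_j=\lambda_{j\bmod2}\,u_{t_j}+\sum_{t\in L_j}u_t
+\sum_{t\in P_j}(u_t-u_{t+1})-(W-W_{t_j})+(\text{terms from }\xi).
\end{equation}
Here $W$ is the current water level, $L_j$ is the set of steps at which later
pours landed at $j$, and $P_j$ is the set of steps at which a pour reached $j$
and then moved on. By (R1), the sum over $P_j$ lies in $[0,u/100]$.

Let $j$ and $j+1$ be filled. Put $\chi_j=1$ if the last completed pour landed at
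$j$, and $\chi_j=0$ otherwise. Pair each element of $L_{j+1}$ with the landing
at $j$ that immediately precedes it. The pairs occupy disjoint time intervals,
so by (R1) they contribute a total in $[0,u/100]$ to $R_j-R_{j+1}$. The set
$L_j$ has $\chi_j$ unpaired elements if $j$ is odd, and $\chi_j+1$ if $j$ is
even. The steps $t_j$ and $t_{j+1}$ lie in the same stage or in consecutive
stages, so $W_{t_{j+1}}-W_{t_j}\le u/50$. Replacing $u_t$ by $u$ in the two
leading terms and in the unpaired terms changes the difference by at most
$0.03u$.

Together with the terms from $\xi$, these errors add up to less than $0.1u$.
Hence $(R_j-R_{j+1})/u-\chi_j$ is within $0.1$ of $\lambda_1-\lambda_0$ for odd
$j$, and within $0.1$ of $1-\lambda_1+\lambda_0$ for even $j$. By
\eqref{eq:consts},
\begin{equation}\label{eq:gap}
(\chi_j+0.13)u\le R_j-R_{j+1}\le(\chi_j+0.87)u .
\end{equation}
The filled level of largest index was filled in the current or the previous
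stage. For that level, \eqref{eq:height} gives
$R_j\ge0.33u-u/50-u/1000>0.3u$. By \eqref{eq:gap}, the right-hand side of
\eqref{eq:height} exceeds $0.3u$ for every filled level. So the projection does
not truncate these coordinates, and \eqref{eq:height} remains valid.

\emph{Step 3 (the pattern continues).}
After the press, $b_i$ has positive height, and the heads of its arcs have
height zero. These are the only violated arcs of the tower, so the discharge
follows. By (R1) and \eqref{eq:consts}, $\bar v^t$ then removes at least
$1.1\kappa u$ from $b_i$, which returns to zero.

If $i=1$, the pour has landed. If $i=2s$, the calculation in Step~2 shows that
level $i-1$ is higher than level $i$, and the pour has landed. Let $i=2s-1>1$.
Up to an error of $0.1u$, the same calculation shows that the height of level
$i-1$ minus that of level $i$ is
\[
\begin{cases}
(1+\lambda_0-\lambda_1)u&\text{if a pour of this stage has landed at }i-1,\\
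(\lambda_0-\lambda_1)u&\text{otherwise.}
\end{cases}
\]
In the first case the pour lands at $i$. In the second case a rail move follows.
It returns level $i$ to zero, because $\lambda_1\le0.82$.

Now suppose that step $t$ is a rail move that reaches level $j+1\ge2$. The
height of level $j$ minus that of level $j+1$ is then $R_j-R_{j+1}-u_t$. By
\eqref{eq:gap}, this is negative on both rails if $\chi_j=0$, and positive on
both rails if $\chi_j=1$. No other arc of the tower is violated, again by
\eqref{eq:gap}. So the first pour of a stage travels to level $1$, and each
later pour lands at the level following that of its predecessor. This proves the
claim.

\emph{Step 4 (the completed tower).}
A level filled in stage $s$ has $|L_j|=k-s$ at the end. By \eqref{eq:height},
its height is at most $(0.82+k-1+0.011)u\le ku$. Each $r_i$ received one
discharge and has height at most $u$. This proves (a).

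If $s\le\lceil k/2\rceil$, the height is at least
\[
0.99\bigl(\tfrac13+\lfloor k/2\rfloor\bigr)u-ku/100-u/1000\ge0.3ku,
\]
since $\frac13+\lfloor k/2\rfloor\ge k/3$. These stages fill
$4\lceil k/2\rceil\ge2k$ twins, which proves (b).

For (c), argue by induction over the later steps. As long as no arc of the tower
is violated, none of its vertices receives flow, so vertices at zero stay there.
A twin that is still positive has lost exactly the rise of the water, up to
terms from $\xi$. The head of its rail arc has lost at most that much, up to
such terms. Their difference was at least $0.13u$ by \eqref{eq:gap}, so the arc
is not violated.
\end{proof}

\subsection{Blocks}

For $0<u\le9M$, the \emph{block} $B(u,M)$ consists of $7200$ pool buttons and of
$4800$ towers of size $k$ for each $k\in\{1,2,4,\dots\}$ with
$k\le\sqrt{M/u}$. Its number of vertices is at most
\begin{equation}\label{eq:size}
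14400+86400\sqrt{M/u}\le129600\sqrt{M/u}.
\end{equation}

We operate a block by the following \emph{block rule}. Whenever no tower is
being built, find the least $k'\in\{1,2,4,\dots\}$ that is not affordable. If
$k'=1$, press the next pool button. Otherwise, build the next tower of size
$k'/2$. The pool buttons, and the towers of each size, are used in cyclic order.

\begin{lemma}\label{lem:block}
Let $B=B(u,M)$, and suppose that there is a coordinate $h$ with
$1-\theta_h\le2M$ at every iterate. Then the block rule can be carried out, and
the flow on $B$ is nonzero at every iterate reached by regular steps.
\end{lemma}

\begin{proof}
Unused towers stay empty, and completed towers carry no flow by
Lemma~\ref{lem:tower}(c). At each iterate, the rule either presses a button or
waits on a violated arc. It therefore suffices to show that each requested tower
exists and is empty, and that each requested pool button has height zero.

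If $k$ is affordable, then $23k^2u\le(1200k-1)ku/50\le2M$. So $k\le\sqrt{M/u}$,
and towers of size $k$ exist.

Consider $1201$ consecutive requests for towers of size $k$. Suppose that the
water rises by at most $ku/4$ between the end of the first construction and the
last request. By Lemma~\ref{lem:tower}(b), the first $1200$ towers then still
contain $2400k$ vertices of height at least
\[
0.3ku-ku/4-u/1000\ge2ku/50 .
\]
So $2k$ is affordable at the last request, contrary to the rule. Applying this
four times, we see that the water rises by more than $ku$ between the completion
of a tower and the next request for the same tower. By
Lemma~\ref{lem:tower}(a) and (c), the tower is empty by then.

Similarly, consider $1201$ consecutive requests for pool buttons. If the water
rises by at most $u/4$ between the first and the last, then the first $1200$
buttons still have height at least $0.33u-u/4-u/1000\ge u/50$. So $1$ is
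affordable, contrary to the rule. Hence the water rises by more than
$1.5u>\kappa u+u/1000$ between two requests for the same button, and the button
has returned to zero.
\end{proof}

\subsection{Assembling the network}\label{sec:assemble}

Fix $M\in(0,1]$. Put $u_{\min}=CM/(3d^2)$ and $u^{(j)}=9M\cdot0.99^{j-1}$, and
let $J$ be the largest $j$ with $u^{(j)}\ge u_{\min}$. A step has \emph{phase}
$0$ if $u_t>9M$, and phase $j\ge1$ if $0.99u^{(j)}<u_t\le u^{(j)}$. The phases
are nondecreasing in $t$. A step with $\beta_t\ge CM/d^2$ has phase at most $J$.

Let $B_0$ consist of two pool buttons, and let $B_j=B(u^{(j)},M)$ for
$1\le j\le J$. By \eqref{eq:size} and $(1-\sqrt{0.99})^{-1}\le200$, these blocks
together have at most
\[
4+129600\cdot200\cdot d\sqrt{3/C}\le d/4
\]
vertices. Add $\lfloor d/8\rfloor$ disjoint \emph{starter arcs} of weight $1$.
For Theorem~\ref{thm:lower} we will also add a \emph{ladder} on vertices
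$z_1,\dots,z_K$, with $K\le d/4$.

Assign coordinates to these vertices in nondecreasing order of $\theta^1_i$.
Begin with $z_1,\dots,z_K$, if present. Continue with the blocks in a
topological order, so that no arc of a block is violated at $\theta^1$. End with
the starter arcs, each head before its tail. Let $U$ be the set of coordinates
used. Since $|U|\le3d/4$, we have $\theta^1_i\le4/d$ on $U$. Let $h\notin U$ be
a largest coordinate of $\theta^1$.

\emph{Preparation.}
If $\theta^1$ vanishes on $U$, put $t_0=1$. Otherwise $\theta^1$ is not a
vertex, so $\beta_1\ge100/\sqrt d$. Every starter arc is violated or tied, and we
put flow on all of them in the first step. This flow moves at least $200/d$
along each starter arc, both for step lengths and for step sizes. So
$\sum_i(y_i)_-\ge20$, and \eqref{eq:water} gives $\tau_1\ge20/d$. Hence
$\theta^2$ vanishes on the blocks, on the ladder, and on the tails of the
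starter arcs. The same holds if $v^1$ is perturbed by at most $1/d$ in $\ell_1$
norm. In this case put $t_0=2$. The tails stay at zero from now on, whereas one
of them is positive at $\theta^1$, so the run never returns to $\theta^1$.

In both cases, $\theta^{t_0}$ vanishes on the blocks and on the ladder. From
iterate $t_0$ on, the starter arcs are not violated and are given no flow.

\emph{From strategies to selections.}
The block rule uses the history of the run, whereas a selection depends only on
$\theta$. The next lemma bridges the two. A \emph{strategy} chooses a flow from
the past iterates and the past steps, without seeing the next step. A
\emph{play} is a finite run from $\theta^{t_0}$ whose flows are chosen by the
strategy and whose steps form a subsequence of $(\beta_t)_{t\ge t_0}$.

\begin{lemma}\label{lem:selection}
Let $T\le\infty$. Suppose that a strategy prescribes a flow at the end of every
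play whose steps are taken from $(\beta_t)_{t_0\le t<T}$. Then there is a
selection with the following property. For every finite $t$ with
$t_0\le t\le T$, the iterate $\theta^t$ is the end of such a play, and the flow
at $\theta^t$ is the one prescribed for that play. At points other than
$\theta^t$ with $t\le T$, the flow can be taken to be minimal.
\end{lemma}

\begin{proof}
At the first visit to a point, we store a play ending there and select the flow
prescribed for it. At $\theta^{t_0}$ we store the empty play. Inductively, the
play stored at $\theta^t$ uses only steps of index less than $t$. Appending the
step $\beta_t$ gives a play ending at $\theta^{t+1}$. We store it if
$\theta^{t+1}$ is new, and otherwise keep the play already stored there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eight}}

Take $M=1$ and no ladder. The network is bipartite: in a tower, give
$p_i,p'_i,r_i$ and the well of $b_i$ the color $i\bmod2$, and give $b_i$ the
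other color. Counted with multiplicities, every degree is at most $3+3+2=8$. By
K\H{o}nig's edge-coloring theorem, the arcs split into $8$ matchings. This
defines the instance.

Consider a play with all steps at least $C/d^2$. The \emph{index} of an iterate
is the phase of the preceding step, or $0$ at the start of the play. We use the
following strategy.

At index $0$, press a button of $B_0$ that has height zero. At the start, both
buttons do. A press in a step of phase $0$ raises the button by more than $3$,
while the other coordinates are at most $1$. The next iterate is therefore the
vertex of the simplex at that button, and the other button has height zero.

At index $j\ge1$, use the minimal flow until no arc of the network is violated.
This flow is nonzero while we wait. Then follow the block rule in $B_j$ for as
long as the index is $j$, with the minimal flow elsewhere. The block $B_j$ is
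empty when the rule starts, because it has never received flow. Outside $B_j$,
each step applies the monotone map $x\mapsto(x-\tau_t)_+$ to all coordinates, so
no arc there becomes violated. Thus (R2) holds with $\xi^t=0$. Condition (R1)
holds with $u=u^{(j)}$ for all steps leading to iterates of index $j$. The
hypothesis of Lemma~\ref{lem:block} is trivial for $M=1$, so the flow is
nonzero.

The strategy therefore prescribes a nonzero flow at the end of every such play.
The flow of the preparation step is also nonzero, and
Lemma~\ref{lem:selection} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\delta=C/d^2$. For (a), take $M=1$ if $\beta_T\ge\delta$. Otherwise take
$M=(\sum_{t\le T}\beta_t^2)^{1/2}$; then $M<1$ by \eqref{eq:energycond}, and
$\theta^1=e_h$. In both cases $\beta_T\ge CM/d^2$.

\emph{Step 1 (the network).}
Let $K=\lfloor d/(2\sqrt C)\rfloor$. The ladder has arcs $z_j\to z_{j+1}$ of
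weight $d^{K-j}$ for $1\le j<K$. It also has an arc $i\to z_1$ of weight $d^K$
from every vertex $i\notin\{z_1,\dots,z_K\}$. Multiply the weights of the
starter arcs by a large integer $\Lambda$, and the weights in $B_j$ by
$\Lambda^{j+1}$. The network is acyclic, and no arc enters a block from outside.
Tied ladder arcs will never be given flow.

Taking each copy of an arc as its own matching gives an instance of partition
matroids. A Minkowski sum of M-convex sets is M-convex
\citep[Chapter~4]{murota2003}. Replacing the feasible sets by their sum gives an
instance with one sample. This only rescales $g$ and $\lsub$, and so does not
change a run with step lengths.

\emph{Step 2 (the first $T$ steps).}
At index $0$, press a button of $B_0$ as before. At index $j\ge1$, follow the
block rule in $B_j$ at once, without waiting. Use the minimal flow on all other
arcs.

Suppose that the index is $j$ and the flow on $B_j$ is nonzero. The later blocks
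are still empty and carry no flow. Hence $D=\Lambda^{j+1}D_j+D'$, where $D_j$ is
a nonzero integer vector coming from $B_j$, and $\|D'\|\le A_d\Lambda^j$ with
$A_d$ depending only on $d$. It follows that
\[
\|\xi^t\|_1\le\sqrt d\,\beta_1
\Bigl\|\frac{D}{\|D\|}-\frac{D_j}{\|D_j\|}\Bigr\|
\le\frac{2\sqrt d\,\beta_1A_d}{\Lambda}.
\]
The same bound holds for the perturbation in the preparation step. Choose
$\Lambda$ so large that this bound is at most $\varepsilon/(T+1)$, where
\[
\varepsilon=\min\{M^2,\ u_{\min}/1000,\ 1/(64Cd^2)\}.
\]

We show by induction along any play with steps from $(\beta_t)_{t<T}$ that the
flow on the current block is nonzero. By the induction hypothesis, the bound on
$\xi^t$ applies to all earlier steps, so (R2) holds. Steps of phase $0$ occur
only if $M=1$, and the argument for index $0$ is unaffected by an error of
$\varepsilon$. For index $j\ge1$, it remains to check the hypothesis of
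Lemma~\ref{lem:block} when $M<1$. The projection is nonexpansive,
$\theta^\top v\le0$, and $v_h=\xi_h$. So a step of length $\beta_t$ increases
$\|\theta-e_h\|^2$ by at most $\beta_t^2+2\|\xi^t\|_1$. Consequently
$(1-\theta_h)^2\le M^2+2\varepsilon\le4M^2$, and Lemma~\ref{lem:block} applies.

Take the selection given by Lemma~\ref{lem:selection}. In each of the steps
$t_0,\dots,T$ of the actual run, $v^t$ agrees with $\xi^t$ on the ladder.
Therefore
\begin{equation}\label{eq:laddermass}
\sum_{j=1}^K\theta^t_{z_j}\le\varepsilon\qquad(t_0\le t\le T+1).
\end{equation}
Some coordinate is at least $1/d>\varepsilon$, so an arc into $z_1$ is violated
at each of these iterates. If $\theta^1\ne\one/d$, the arc $h\to z_1$ is
violated at $\theta^1$ as well. If $\theta^1=\one/d$, the flow at $\theta^1$ is
nonzero. This proves (a).

\emph{Step 3 (short steps fill the ladder slowly).}
We turn to (b). If $\beta_{d^3}\ge\delta$, then (b) follows from (a). Otherwise
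let $T\ge0$ be the number of $t$ with $\beta_t\ge\delta$, and use the
construction above with $M=1$. If $T=0$, then $\theta^1$ is a vertex, because
$100/\sqrt d\ge\delta$, and we use the minimal flow everywhere. In all cases,
\eqref{eq:laddermass} holds at $t=T+1$. Put
$\Phi(\theta)=\sum_{j=1}^Kj\,\theta_{z_j}$. We show that each step $t>T$
increases $\Phi$ by at most $8\delta$.

Let $f_0$ be the total flow into $z_1$, let $f_j$ be the flow on
$z_j\to z_{j+1}$, and let $f_K=0$. If all the $f_j$ vanish, the step only
applies $x\mapsto(x-\tau_t)_+$ to the ladder. Otherwise let $i$ be the least
index with $f_i>0$, and put $\mu_j=\beta_tf_j/\|D\|$. Then
$v^t_{z_j}=\mu_{j-1}-\mu_j$. We have $f_j\le d^{\,i-j}f_i$ for $j\ge i$, and
$\|D\|\ge f_i-f_{i+1}\ge f_i/2$. Thus
\begin{equation}\label{eq:mu}
\mu_j=0\quad(j<i),\qquad \mu_j\le2\delta\,d^{\,i-j}\quad(j\ge i).
\end{equation}

Next, at all iterates from $T+1$ on,
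\begin{equation}\label{eq:slope}
\theta_{z_{j+1}}\le\theta_{z_j}+4\delta\qquad(1\le j<K).
\end{equation}
At $T+1$ this follows from \eqref{eq:laddermass}. If $f_j=0$, adding $v^t$ does
not increase $\theta_{z_{j+1}}-\theta_{z_j}$. If $f_j>0$, this difference is
negative and increases by at most $2\mu_j\le4\delta$. The map
$x\mapsto(x-\tau_t)_+$ is monotone and $1$-Lipschitz, so it preserves
\eqref{eq:slope}.

If $i\ge1$, then $\theta^t_{z_i}\ge2\delta$. Indeed, since
$f_0=\dots=f_{i-1}=0$, every vertex other than $z_{i+1},\dots,z_K$ has height at
most $\theta^t_{z_i}$. If this were less than $2\delta$, then by
\eqref{eq:slope} the total mass would be less than
$2\delta d+2\delta K^2\le0.4+0.5$, which is impossible.

So $y=\theta^t+v^t$ can be negative at $z_j$ only if $j>i$, and then
$(y_{z_j})_-\le\mu_j$. Since $\theta^{t+1}\le y+y_-$, the bounds \eqref{eq:mu}
give
\[
\Phi(\theta^{t+1})-\Phi(\theta^t)
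\le\sum_{j\ge i}\mu_j+K\sum_{j>i}\mu_j
\le4\delta+\frac{4K\delta}{d}\le8\delta .
\]

\emph{Step 4 (conclusion).}
If $\lsub(\theta)=0$, then $\theta_{z_1}\le\dots\le\theta_{z_K}$ are the $K$
largest coordinates. Their sum is at least $K/d$, so
\[
\Phi(\theta)\ge\frac{K+1}2\cdot\frac Kd\ge\frac d{32C},
\]
where we used $K\ge d/(4\sqrt C)$. On the other hand,
$\Phi(\theta^{T+1})\le K\varepsilon\le d/(64C)$. At least
$d/(64C\cdot8\delta)=d^3/(512C^2)$ further steps are therefore needed. \qed

\section{Iteration upper bounds}\label{sec:upper}

\subsection{Estimates for one step}

Let $\rho$ be a permutation of $(1,\dots,d)$ such that $\theta^*_i>\theta^*_j$
implies $\rho_i>\rho_j$. Put $\theta^\dagger=2\rho/(d(d+1))\in\Delta^{d-1}$.

\begin{lemma}\label{lem:signs}
Let $\theta\in\Delta^{d-1}$, and let $v$ be a nonnegative multiple of
$-g(\theta)$. Then:
\begin{enumerate}
\item[(a)] $\one^\top v\ge0$ and $\rho^\top v\ge\|v\|_1/2$;
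\item[(b)] $v(S)\le0$ for every set $S=\{i\mid\theta_i>\sigma\}$ with
$\sigma\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=x^*(\theta,n)$. Applying Proposition~\ref{prop:test} repeatedly with
$w=\theta^*$ leads from $x$ to the unique maximizer $a^{(n)}$. So $a^{(n)}-x$ is
a sum of vectors $\zeta=e_i-e_j$ with $\theta^{*\top}\zeta>0$. Since
$\theta^*\ge0$, we have $i\ne0$. Hence $\one^\top\zeta\ge0$ and
$\rho^\top\zeta\ge1\ge\|\zeta\|_1/2$. Summing and using the triangle inequality
gives (a).

Suppose that $x$ does not maximize $x(S)$ over $X^{(n)}$. Then
Proposition~\ref{prop:test} gives $x+e_i-e_j\in X^{(n)}$ with $i\in S$ and
$j\notin S$, where possibly $j=0$. But $\theta^\top(e_i-e_j)>0$, which
contradicts the optimality of $x$. So $x(S)\ge a^{(n)}(S)$, and (b) follows.
\end{proof}

In particular, $\tau_t\ge0$. We have $\theta^{t\top}v^t\le0$,
$2\theta^{\dagger\top}v^t\ge\|v^t\|_1/d^2$ and
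$\|v^t\|^2\le\|v^t\|_\infty\|v^t\|_1$. As the projection is nonexpansive,
\begin{equation}\label{eq:descent}
\|v^t\|_\infty\le\frac1{2d^2}\quad\Longrightarrow\quad
\|\theta^{t+1}-\theta^\dagger\|^2
\le\|\theta^t-\theta^\dagger\|^2-\frac{\|v^t\|_1}{2d^2}.
\end{equation}
Moreover, $\theta^{t+1}\ge\theta^t+v^t-\tau_t\one$. Take the inner product with
$\rho$, and use $\rho^\top\one\le d^2$ and $0\le\rho^\top\theta\le d$ on the
simplex. For every interval $I$ of steps, we obtain
\begin{equation}\label{eq:rise}
d^2\sum_{t\in I}\tau_t\ge\frac12\sum_{t\in I}\|v^t\|_1-d .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}(a) and (b)}

For (a), put $\nu=\lfloor(4\beta^2+32\beta^{-2})d^4\rfloor+1$. Suppose that
$g(\theta^t)\ne0$ for $\nu\le t<2\nu$. For these $t$ we have
$\|v^t\|_\infty\le\beta_t\le1/(2d^2)$ and $\|v^t\|_1\ge\beta_t$. By
\eqref{eq:descent}, the squared distance to $\theta^\dagger$ drops by at least
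$\beta\sqrt{\nu/2}/(2d^2)>2$. This is impossible, since the squared diameter of
the simplex is $2$. So $\Tplf<2\nu$.

For (b), we have $\|v^t\|_\infty\le\beta_tm$. Since $Ng$ is an integer vector,
$\|v^t\|_1\ge\beta_t/N$ whenever $g(\theta^t)\ne0$. The same argument applies
with $\nu=\lfloor(4\beta^2m^2+32\beta^{-2}N^2)d^4\rfloor+1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(c)}

If all coordinates of the iterate are $O(1/d)$, its squared distance to
$\theta^\dagger$ is $O(1/d)$, and \eqref{eq:descent} finishes in $O(d^3)$ steps
of length about $d^{-2}$. We show that the earlier, longer steps bring the
iterate into this state. By \eqref{eq:rise} they raise the water quickly, and by
the next lemma they cannot rebuild tall coordinates.

For $H,\beta>0$, let
\[
F_{H,\beta}(k)=\int_0^k(H-4\beta x)_+\,dx .
\]
This function is nondecreasing in $k$ and $H$, and nonincreasing in $\beta$. It
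equals $Hk-2\beta k^2$ for $k\le H/(4\beta)$. Call $\theta\in\Delta^{d-1}$
\emph{$(H,\beta)$-flat} if $\theta(A)\le F_{H,\beta}(|A|)$ for all
$A\subset\{1,\dots,d\}$. Such a point satisfies $\|\theta\|_\infty\le H$.

\begin{lemma}\label{lem:flat}
Let $H\ge4\sqrt\beta$. If $\theta^t$ is $(H,\beta)$-flat and
$\|v^t\|\le\beta$, then $\theta^{t+1}$ is $(H',\beta)$-flat, where
$H'=\max\{H-\tau_t,4\sqrt\beta\}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta^t$, $v=v^t$ and $F=F_{H,\beta}$. By monotonicity, it
suffices to consider a set $A$ on which $\theta^{t+1}$ is positive. Let $k=|A|$.
If $k\ge H'/(8\beta)$, then $F_{H',\beta}(k)\ge3H'^2/(32\beta)>1$, and there is
nothing to prove. So let $k<H'/(8\beta)\le H/(8\beta)$.

Put $\sigma=H-4\beta k>H/2$ and $S=\{i\mid\theta_i>\sigma\}$. Since the total
mass is $1$, we have $|S|<2/H\le H/(8\beta)$. Hence $|A\cup S|<H/(4\beta)$, and
$F$ is quadratic at all the arguments used below. With $p=|S\setminus A|$ and
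$q=|A\setminus S|$,
\begin{align*}
\theta(A)&\le\theta(A\cup S)-p\sigma\le F(k+p)-p\sigma=F(k)-2\beta p^2,\\
\theta(A)&\le\theta(A\cap S)+q\sigma\le F(k-q)+q\sigma=F(k)-2\beta q^2 .
\end{align*}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:signs}(b),
\[
v(A)\le v(S)+\beta\sqrt{p+q}\le2\beta\max\{p,q\}^2,
\]
because $p$ and $q$ are nonnegative integers. Therefore
\[
\theta^{t+1}(A)=\theta(A)+v(A)-\tau_tk\le(H-\tau_t)k-2\beta k^2
\le F_{H',\beta}(k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Suppose that $g(\theta^t)\ne0$ for all $t<800d^3$. Then $\|v^t\|_1\ge\beta_t$
for these $t$. For every $\nu\ge1$,
\begin{equation}\label{eq:dyadic}
4\sqrt{\beta_\nu}=\frac{400d^2}{\nu},\qquad
\sum_{t=\nu}^{2\nu-1}\beta_t\ge\frac{5000d^4}{\nu}.
\end{equation}

\emph{Step 1 (flattening).}
Put $H_1=4\sqrt{\beta_1}$ and $H_{t+1}=\max\{H_t-\tau_t,4\sqrt{\beta_t}\}$.
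Since $\beta_1\ge1$, we have $F_{H_1,\beta_1}(1)=2$, so $\theta^1$ is
$(H_1,\beta_1)$-flat. By Lemma~\ref{lem:flat} and the monotonicity of $F$ in
$\beta$, each $\theta^t$ is $(H_t,\beta_t)$-flat.

We claim that $H_\nu\le800d^2/\nu$ for all $\nu\in\{1,2,4,\dots\}$ with
$\nu<400d^3$. This holds for $\nu=1$. Suppose that it holds for some
$\nu<200d^3$. By \eqref{eq:rise} and \eqref{eq:dyadic},
\[
\sum_{t=\nu}^{2\nu-1}\tau_t\ge\frac{2500d^2}{\nu}-\frac1d\ge\frac{400d^2}{\nu}.
\]
Hence
\[
H_{2\nu}\le\max\Bigl\{H_\nu-\sum_{t=\nu}^{2\nu-1}\tau_t,\
4\sqrt{\beta_\nu}\Bigr\}\le\frac{800d^2}{2\nu},
\]
which proves the claim.

\emph{Step 2 (termination).}
Let $\nu$ be the power of two in $[200d^3,400d^3)$. Then
$\|\theta^\nu\|_\infty\le H_\nu\le4/d$. Both $\theta^\nu$ and $\theta^\dagger$
lie in the simplex, so
\[
\|\theta^\nu-\theta^\dagger\|^2
\le\|\theta^\nu\|_\infty+\|\theta^\dagger\|_\infty\le6/d .
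\]
For $t\ge\nu$ we have $\beta_t\le1/(4d^2)$. By \eqref{eq:descent} and
\eqref{eq:dyadic}, the steps $\nu\le t<2\nu$ decrease the squared distance by at
least $2500d^2/\nu>6/d$. This is a contradiction.
\end{proof}

\section{Conclusion}

For M$^\natural$-convex inverse optimization on the simplex, with worst-case
tie-breaking, the exponent $4$ in the bound of \citet{kitaoka2026a} is exact for
square-root steps with a fixed parameter. For normalized steps, the factors
depending on the sample size and the Lipschitz constant can be dropped. Among
nonincreasing step lengths, the best exponent that holds from every initial
point is $3$, and inverse-square steps attain it.

Three questions remain. Our lower bounds use a selection designed for the
purpose, and we do not know whether they hold for lexicographic tie-breaking.
They also do not cover nonmonotone step lengths or steps chosen from the value
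of the loss. Finally, for SRSS we have shown that $N^2$ and $d^4$ are each
necessary, but not that their product is.

\end{document}
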